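# A short proof for maximum shortest path interdiction by upgrading edges on trees under weighted $l_1$ norm

Claude

*Autonomous unpublished manuscript*

**Abstract** In the maximum shortest path interdiction problem on a rooted tree with $n$ vertices, edges are lengthened, within finite upper bounds and a budget, to maximize the shortest root-leaf distance. Zhang, Guan and Pardalos showed that under weighted $l_1$ norm the problem can be solved in $O(n^2)$ time. We give a short proof of this result, with a different algorithm, for arbitrary nonnegative costs. On a tree, all minimal upgrades that reach a given target add the same length to an initially shortest path. This observation and one induction in the local ratio style give an explicit formula for the minimum cost of every attainable target. The optimal value for a given budget is read off from that formula. We also reprove the $O(n)$ bounds under unit $l_1$ norm.

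**Keywords** Network interdiction problem · Upgrading edges · Shortest path · Tree · Weighted $l_1$ norm · Local ratio

## 1 Introduction

Shortest path interdiction asks how far a limited budget can increase distances in a network. Fulkerson and Harding [8] studied the version in which edges are lengthened at a linear cost, and showed that it amounts to a parametric minimum cost flow problem. Hambrusch and Tu [10] considered the companion problem of shortening the longest root-leaf path of a tree at unit costs. Zhang, Guan and Pardalos [13] treated interdiction on trees with upper bounds and general costs, and obtained an $O(n^2)$ algorithm. The recent paper [14] reviews the subsequent work.

The problems are defined as follows. Let $T=(V,E)$ be a rooted tree with $n\ge2$ vertices. Each edge $e$ has a length $w(e)$, a finite upper bound $u(e)\ge w(e)$ and a cost $c(e)\ge0$ per unit of added length. A *path* always means the edge set of a root-leaf path, and $x(P)=\sum_{e\in P}x(e)$. An *upgrade scheme*, or *scheme*, is a vector $x$ of new lengths with $w\le x\le u$. Put

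$$R(x)=\min_P x(P),\qquad \operatorname{cost}(x)=\sum_{e\in E}c(e)\bigl(x(e)-w(e)\bigr).$$

For a budget $M\ge0$, the maximum shortest path interdiction problem is

$$(\mathbf{MSPIT}_1)\qquad \max\ R(x)\quad\text{s.t.}\quad \operatorname{cost}(x)\le M,\quad w\le x\le u.$$

For a target $L$, its minimum cost version is

$$(\mathbf{MCSPIT}_1)\qquad \min\ \operatorname{cost}(x)\quad\text{s.t.}\quad R(x)\ge L,\quad w\le x\le u.$$

The cases $c\equiv1$ are denoted by $(\mathbf{MSPIT}_{u1})$ and $(\mathbf{MCSPIT}_{u1})$. Running times count arithmetic operations and comparisons.

The main result of [13] (Theorem 22 there) is that $(\mathbf{MSPIT}_1)$ can be solved in $O(n^2)$ time. We prove it as Theorem 8, using a different algorithm. The bounds of [13] for the other three problems are Theorems 5–7. Our contribution is the simpler proof, and we claim no improvement in running time.

Three earlier routes lead to the main result.

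- **Minimum cost cuts.** The proof in [13] decomposes the tree into chains, prunes it, and runs a primal dual method that finds a minimum cost cut in each iteration.
- **Flows.** Replace each edge $e$ by two parallel arcs, one of cost $w(e)$ and capacity $c(e)$, the other of cost $u(e)$ and infinite capacity, and merge the leaves into a sink. As in [8], the dual problem is a flow problem in this series-parallel network. Bein, Brucker and Tamir [4] proved that greedy augmentation is optimal in such networks. Booth and Tarjan [6] find a minimum cost maximum flow in them in $O(m\log m)$ time, where $m$ is the number of arcs.
- **Dynamic programming.** A folklore method computes the minimum cost in each subtree as a convex piecewise linear function of the target.

Table 1 lists what each route has to establish. Our proof of the main result uses no duality, flows, cuts or convexity, and it quotes no theorem.

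**Table 1** Ingredients of the proofs for $(\mathbf{MSPIT}_1)$

| Route | Ingredients |
|---|---|
| Minimum cost cuts [13] | Preprocessing, a cut algorithm, restricted dual programs, three step sizes, the primal dual optimality criterion |
| Flows [4, 6, 8] | Linear programming duality, the greedy theorem for series-parallel networks, recovery of lengths from a flow |
| Dynamic programming | Convexity, a rule for infimal convolution, a bound on the breakpoints, merging of breakpoint lists, backtracking |
| This paper | One comparison of two paths (Lemma 3), one induction (Theorem 7) |

The method has well-known sources. Subtracting a cost function on which every minimal solution is good is the local ratio technique of Bar-Yehuda and Even [3], in the form described in [1, 2]. Undoing choices in reverse order is the reverse delete step of [9]. Related two-phase greedy algorithms for covering problems appear in [11, 12]. Our first phase can also be read as the greedy augmentation of [4] in the network above. What we add is the observation that, by Lemma 3, the local ratio argument is exact for this problem and serves all attainable targets at once.

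Section 2 introduces minimal schemes. Section 3 treats the unit norm. Section 4 proves the main result and is independent of Sect. 3. Section 5 concludes.

## 2 Minimal upgrade schemes

In this section we relate the budget problem to the minimum cost problem, and then prove the property of trees on which the main result rests.

### 2.1 Some definitions

Write $a^+=\max\{a,0\}$ and $L_{max}=R(u)$. A target $L$ is attainable exactly when $L\le L_{max}$, which can be checked in $O(n)$ time. From now on every target is assumed to satisfy this inequality. Let $C(L)$ be the optimal value of $(\mathbf{MCSPIT}_1)$. We draw the root at the top, so the edges *above* $e$ are those between $e$ and the root.

**Definition 1** Fix a target $L$. A scheme $x$ is **feasible** if $R(x)\ge L$. A path $Q$ is **tight** if $x(Q)=L$. A feasible scheme is **minimal** if every edge $e$ with $x(e)>w(e)$ lies on a tight path.

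**Lemma 2** *Suppose that $L^*$ is the largest $L\le L_{max}$ with $C(L)\le M$. Then every optimal scheme of $(\mathbf{MCSPIT}_1)$ with target $L^*$ is optimal for $(\mathbf{MSPIT}_1)$, and the optimal value is $L^*$.*

*Proof* Such a scheme respects the budget and has value at least $L^*$. Any scheme $x$ within the budget has $R(x)\le L_{max}$ and $C(R(x))\le\operatorname{cost}(x)\le M$, so $R(x)\le L^*$. □

### 2.2 A property of shortest paths

**Lemma 3** *Let $P$ be a shortest path under $w$, and let $\ell=w(P)$. Every feasible scheme $x$ satisfies*

$$x(P)-\ell\ \ge\ (L-\ell)^+,$$

*with equality if $x$ is minimal.*

*Proof* The inequality holds because $x(P)\ge\ell$ and $x(P)\ge L$. Let $x$ be minimal and put $r=x-w\ge0$. If $r(P)=0$, equality is forced. Otherwise, take the lowest edge of $P$ on which $r$ is positive, and a tight path $Q$ through it. Since $T$ is a tree, $Q$ contains all the edges of $P$ above that edge. Hence

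$$x(P)-\ell=r(P)\le r(Q)=L-w(Q)\le L-\ell.\qquad\square$$

## 3 Solve the problem $(\mathbf{MSPIT}_{u1})$

In this section $c\equiv1$. As in [10, 13], we move upgrades as close to the root as possible. This gives an optimal scheme in closed form, and a median search then handles the budget.

### 3.1 Solve the problem $(\mathbf{MCSPIT}_{u1})$

For an edge $e$, let $\alpha(e)$ be the total $u$-length of the edges above $e$, plus the least $w$-distance from the lower end of $e$ to a leaf of its subtree.

**Lemma 4** *The following scheme is optimal for $(\mathbf{MCSPIT}_{u1})$:*

$$x(e)=\min\bigl\{u(e),\ \max\{w(e),\,L-\alpha(e)\}\bigr\},\qquad e\in E.\tag{1}$$

*Proof* The optimal schemes form a nonempty compact set. Choose one, $x$, that minimizes $\sum_e\operatorname{depth}(e)\,x(e)$. It is minimal because the costs are positive. Moreover, no edge $f$ with $x(f)<u(f)$ lies above an edge $e$ with $x(e)>w(e)$. Otherwise, moving a small amount of length from $e$ to $f$ would preserve feasibility and cost while decreasing the sum.

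If $x(e)<u(e)$, then $x=w$ below $e$. So some path through $e$ has length at most $\alpha(e)+x(e)$, and feasibility gives $x(e)\ge L-\alpha(e)$.

If $x(e)>w(e)$, then $x=u$ above $e$. So every path through $e$ has length at least $\alpha(e)+x(e)$. One of these paths is tight, which gives $x(e)\le L-\alpha(e)$.

These two implications force (1). □

**Theorem 5** *The problem $(\mathbf{MCSPIT}_{u1})$ can be solved in $O(n)$ time.*

*Proof* Compute all values $\alpha(e)$ by one downward and one upward traversal, and apply (1). □

### 3.2 Solve the problem $(\mathbf{MSPIT}_{u1})$

We use the standard median search over breakpoints (compare [7]). It relies on the fact that a median of $m$ numbers can be found in $O(m)$ time [5].

**Theorem 6** *The problem $(\mathbf{MSPIT}_{u1})$ can be solved in $O(n)$ time.*

*Proof* By Lemma 2 and Theorem 5, it suffices to find $L^*$. By (1), the function $C$ is continuous and nondecreasing, and

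$$C(L)=\sum_{e\in E}\Bigl[\bigl(L-\alpha(e)-w(e)\bigr)^+-\bigl(L-\alpha(e)-u(e)\bigr)^+\Bigr].$$

This is a sum of $2(n-1)$ terms, each with one breakpoint. If $C(L_{max})\le M$, then $L^*=L_{max}$. Otherwise, maintain an interval $[s,t]$ with $C(s)\le M<C(t)$, starting from $[R(w),L_{max}]$. Keep a list of the terms whose breakpoints lie in $(s,t)$. The other terms are affine on $[s,t]$, and we store only their sum.

Evaluate $C$ at a median $q$ of the listed breakpoints. Replace $s$ by $q$ if $C(q)\le M$, and replace $t$ by $q$ otherwise. Then update the list and the stored sum. This step takes time linear in the size of the list and removes at least half of it, so the list is empty after $O(n)$ total time. Now $C$ is affine on $[s,t]$ with positive slope, and $L^*$ is the solution of $C(L)=M$ in that interval. □

## 4 Solve the problem $(\mathbf{MSPIT}_1)$

We return to arbitrary costs $c\ge0$. We first solve the minimum cost problem, then deduce the main result, and finally give an example.

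### 4.1 An algorithm to solve the problem $(\mathbf{MCSPIT}_1)$

The first phase repeatedly takes a shortest path and fully upgrades its cheapest remaining edge. It does not use the target or the budget. Ties are broken arbitrarily.

**Algorithm 1** Raise

**Require:** The tree $T$ and the vectors $w,u,c$.
**Ensure:** A scheme $x$ and triples $(f_k,\ell_k,\varepsilon_k)$ for $k=1,\dots,K$.

1. Set $x:=w$, $p:=c$ and $k:=0$.
2. Find a shortest path $P$ under $x$, and let $A:=\{e\in P: x(e)<u(e)\}$.
3. If $A=\emptyset$, set $K:=k$ and stop.
4. Set $k:=k+1$. Choose $f_k\in A$ with least $p(f_k)$. Record $\ell_k:=x(P)$ and $\varepsilon_k:=p(f_k)$.
5. Subtract $\varepsilon_k$ from $p(e)$ for every $e\in A$. Set $x(f_k):=u(f_k)$ and go to Line 2.

The second phase lowers the chosen edges in reverse order, each as far as the target allows.

**Algorithm 2** Lower

**Require:** The output of Algorithm 1 and a target $L\le L_{max}$.
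**Ensure:** An optimal scheme $x$ of $(\mathbf{MCSPIT}_1)$.

1. For $k=K,K-1,\dots,1$, compute $\delta:=\min_{Q\ni f_k}x(Q)-L$ and set $x(f_k):=\max\{w(f_k),\,x(f_k)-\delta\}$.
2. Return $x$.

**Theorem 7** *For every $L\le L_{max}$, Algorithms 1 and 2 find a minimal optimal scheme of $(\mathbf{MCSPIT}_1)$ in $O(n^2)$ time, and*

$$C(L)=\sum_{k=1}^K\varepsilon_k\,(L-\ell_k)^+.\tag{2}$$

*Proof* The edges $f_k$ are distinct, so $K\le n-1$. Each round of either algorithm takes $O(n)$ time by a traversal of $T$. This gives the time bound.

We prove the rest by induction on $K$, for all instances. If $K=0$, a shortest path $P$ under $w$ has $w(P)=u(P)\ge L_{max}\ge L$. So the output $w$ is feasible and minimal, and its cost $0$ is optimal.

Let $K\ge1$. Let $P$ and $A$ be the sets of the first round of Algorithm 1, and let $w'$ and $c'$ be the values of $x$ and $p$ after that round. Then $c'\ge0$ and $c'(f_1)=0$. We call $(w',u,c')$ the *reduced instance*. It has the same $L_{max}$, and the rounds with $k\ge2$ form a run of the two algorithms on it.

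For any scheme $x$ of the original instance, let $x'$ be obtained by raising $x(f_1)$ to $u(f_1)$. Then $x'$ is a scheme of the reduced instance. Writing $\operatorname{cost}'$ for the cost there, we have

$$\operatorname{cost}(x)=\varepsilon_1\bigl(x(P)-\ell_1\bigr)+\operatorname{cost}'(x').\tag{3}$$

To see this, split $c=\varepsilon_1\mathbf 1_A+c'$. The first part gives the first term because $x=w$ on $P\setminus A$. The second part gives the second term because $x-w$ and $x'-w'$ can differ only at $f_1$, where $c'$ vanishes.

If $x$ is feasible, so is $x'$. By Lemma 3 and the induction hypothesis, (3) gives

$$\operatorname{cost}(x)\ \ge\ \varepsilon_1(L-\ell_1)^++\sum_{k=2}^K\varepsilon_k(L-\ell_k)^+,\tag{4}$$

with equality if $x$ is minimal and $x'$ is optimal for the reduced instance.

Now let $x$ be the output. Then $x'$ is the vector just before the last round of Algorithm 2, so by induction it is minimal and optimal for the reduced instance. The last round preserves feasibility, and it leaves $f_1$ either at length $w(f_1)$ or on a tight path. Any other edge with $x(e)>w(e)=w'(e)$ was on a tight path before that round. That path stays tight, since its length neither increases nor falls below $L$. Thus $x$ is minimal and attains equality in (4). □

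### 4.2 An algorithm to solve the problem $(\mathbf{MSPIT}_1)$

Formula (2) can be inverted directly.

**Algorithm 3** Solve the problem $(\mathbf{MSPIT}_1)$

**Require:** The tree $T$, finite vectors $w\le u$ and $c\ge0$, and a budget $M\ge0$.
**Ensure:** An optimal scheme and the optimal value $L^*$.

1. Run Algorithm 1. For $0\le k\le K$, compute $a_k:=\sum_{i\le k}\varepsilon_i$ and $b_k:=\sum_{i\le k}\varepsilon_i\ell_i$.
2. Let $L^*$ be the least of $L_{max}$ and the numbers $(M+b_k)/a_k$ with $a_k>0$.
3. Run Algorithm 2 with target $L^*$.

**Theorem 8** *Algorithm 3 solves the problem $(\mathbf{MSPIT}_1)$ in $O(n^2)$ time.*

*Proof* Lengths only increase in Algorithm 1, so $\ell_1\le\dots\le\ell_K$. Also, every $\varepsilon_k$ is nonnegative. Hence (2) is the largest partial sum of the numbers $\varepsilon_k(L-\ell_k)$:

$$C(L)=\max_{0\le k\le K}(a_kL-b_k).$$

If $a_k=0$, then $b_k=0$ and the inequality $a_kL-b_k\le M$ always holds. So Line 2 computes the largest $L\le L_{max}$ with $C(L)\le M$. Lemma 2 and Theorem 7 complete the proof. □

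### 4.3 An example of Algorithm 3

**Example 1** Let $T$ have root $v_1$ and edges $e_2=(v_1,v_2)$, $e_3=(v_2,v_3)$, $e_4=(v_2,v_4)$. Take $w=(1,1,3)$, $u=(5,5,7)$, $c=(3,2,2)$ and $M=10$. Then $L_{max}=10$, and Algorithm 1 runs as in Table 2.

**Table 2** The rounds of Algorithm 1 in Example 1

| $k$ | $P$ | $f_k$ | $\ell_k$ | $\varepsilon_k$ | New $x$ | New $p$ |
|---|---|---|---|---|---|---|
| 1 | $\{e_2,e_3\}$ | $e_3$ | 2 | 2 | $(1,5,3)$ | $(1,0,2)$ |
| 2 | $\{e_2,e_4\}$ | $e_2$ | 4 | 1 | $(5,5,3)$ | $(0,0,1)$ |
| 3 | $\{e_2,e_4\}$ | $e_4$ | 8 | 1 | $(5,5,7)$ | $(0,0,0)$ |

Thus $C(L)=2(L-2)^++(L-4)^++(L-8)^+$ for $L\le10$, and

$$L^*=\min\left\{10,\tfrac{14}{2},\tfrac{18}{3},\tfrac{26}{4}\right\}=6.$$

Algorithm 2 lowers $e_4$, $e_2$ and $e_3$ in turn, giving $(5,5,3)$, $(3,5,3)$ and $(3,3,3)$. In the last scheme both paths have length $6$, and the cost is $10$.

## 5 Conclusion and further research

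We have reproved the $O(n^2)$ bounds of [13] under weighted $l_1$ norm and the $O(n)$ bounds under unit $l_1$ norm. In the weighted case, Lemma 3 shows that a uniform reduction of the costs along a shortest path changes the cost of every minimal scheme by the same amount. One edge can therefore be made free, and induction gives both an optimal scheme and the whole cost curve (2).

The correctness proof in Sect. 4 uses the tree structure only through Lemma 3. It would be interesting to find other interdiction problems whose minimal solutions have this property. It is also natural to ask whether the weighted problem with a single budget can be solved in linear time.

## References

1. Bar-Noy, A., Bar-Yehuda, R., Freund, A., Naor, J., Schieber, B.: A unified approach to approximating resource allocation and scheduling. J. ACM **48**, 1069–1090 (2001)
2. Bar-Yehuda, R., Bendel, K., Freund, A., Rawitz, D.: Local ratio: a unified framework for approximation algorithms. ACM Comput. Surv. **36**, 422–463 (2004)
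3. Bar-Yehuda, R., Even, S.: A local-ratio theorem for approximating the weighted vertex cover problem. Ann. Discrete Math. **25**, 27–46 (1985)
4. Bein, W.W., Brucker, P., Tamir, A.: Minimum cost flow algorithms for series-parallel networks. Discrete Appl. Math. **10**, 117–124 (1985)
5. Blum, M., Floyd, R.W., Pratt, V., Rivest, R.L., Tarjan, R.E.: Time bounds for selection. J. Comput. Syst. Sci. **7**, 448–461 (1973)
6. Booth, H., Tarjan, R.E.: Finding the minimum-cost maximum flow in a series-parallel network. J. Algorithms **15**, 416–446 (1993)
7. Brucker, P.: An $O(n)$ algorithm for quadratic knapsack problems. Oper. Res. Lett. **3**, 163–166 (1984)
8. Fulkerson, D.R., Harding, G.C.: Maximizing the minimum source-sink path subject to a budget constraint. Math. Program. **13**, 116–118 (1977)
9. Goemans, M.X., Williamson, D.P.: The primal-dual method for approximation algorithms and its application to network design problems. In: Hochbaum, D.S. (ed.) Approximation Algorithms for NP-Hard Problems, Chap. 4. PWS, Boston (1997)
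10. Hambrusch, S.E., Tu, H.Y.: Edge weight reduction problems in directed acyclic graphs. J. Algorithms **24**, 66–93 (1997)
11. Hoffman, A.J., Kolen, A.W.J., Sakarovitch, M.: Totally-balanced and greedy matrices. SIAM J. Algebraic Discrete Methods **6**, 721–730 (1985)
12. Peis, B., Verschae, J., Wierz, A.: The primal-dual greedy algorithm for weighted covering problems. arXiv:1704.08522 (2017)
13. Zhang, Q., Guan, X., Pardalos, P.M.: Maximum shortest path interdiction problem by upgrading edges on trees under weighted $l_1$ norm. J. Glob. Optim. **79**, 959–987 (2021)
14. Zhang, Q., Wang, Y., Li, X., Jia, J., Guan, X., Pardalos, P.M.: The restricted inverse optimal value problem on shortest path under $l_\infty$ norm on trees. arXiv:2610.23710 (2026)
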